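# Succinctness of SETAFs and Support-Free ADFs under 3-valued Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collective attacks can be listed explicitly, as in SETAFs, or described by propositional acceptance conditions, as in support-free abstract dialectical frameworks (SFADFs). Unsatisfiable conditions aside, the two formalisms are known to be equally expressive. We ask what they can express in *polynomial size* when auxiliary arguments may be added and projected away. We give exact answers for admissible, complete, stable and preferred semantics, and the answers are the same for Dung frameworks, SETAFs and SFADFs. For preferred semantics, a sequence of non-empty labelling sets has polynomial-size realizations if and only if it is in $\Sigma_2^P/\mathrm{poly}$ and its downward closure is in $\mathrm{NP}/\mathrm{poly}$. Nevertheless, there is an unconditional exponential gap between the formalisms. We construct acyclic SFADFs of size $N$, each with a single preferred interpretation, such that every SETAF with the same projected admissible labellings has size $2^{N^{\Omega(1)}}$ or has $2^{N^{\Omega(1)}}$ preferred labellings. For related SFADFs, reproducing the complete interpretations one-to-one and with their information order also requires size $2^{N^{\Omega(1)}}$.

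## 1 Introduction

Many generalizations of Dung's argumentation frameworks (AFs) [9] have been proposed, and a basic question about each is whether it can be translated back into a simpler formalism. This paper concerns two generalizations that model attack only.

The first, SETAFs [17], lets a set of arguments attack an argument. The second, SFADFs, consists of those abstract dialectical frameworks (ADFs) [4] in which every link is attacking. This is a semantic restriction: an acceptance condition may be any formula, provided that accepting more arguments never turns it from false to true.

Dvořák, Keshavarzi Zafarghandi and Woltran [11] compared the two by their 3-valued signatures, that is, by the sets of labellings they can realize. They found that only unsatisfiable acceptance conditions separate them, and asked how far such insights can help reasoning systems. For that purpose size matters, and the underlying rewriting [23] can produce exponentially many attacks. One may hope to avoid this with auxiliary arguments, since the main reasoning problems are no harder for SFADFs than for AFs [21].

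We show that this hope is justified if one only wants the right labellings on the original arguments. It fails, without any complexity assumption, if one also wants to keep the way in which labellings extend one another.

The closest earlier work is as follows. Signatures were introduced in [10] and studied for 3-valued semantics in [16, 11], with no bound on size. Dyrkolbotn [13] showed that auxiliary arguments make every non-empty finite set of labellings realizable under preferred semantics. Flouris and Bikakis [14] used auxiliary arguments to translate SETAFs into AFs. Strass [20] studied the succinctness of ADFs under two-valued semantics over a fixed vocabulary. Our notion of faithfulness follows [12], and the use of non-uniform complexity classes to compare formalisms follows [5]. The encoding of gates by arguments goes back at least to [3].

Monotone circuits are known to govern the size of CNF decompositions of constraint propagators [2] and of hazard-free circuits for monotone functions [15]. Our lower bound for grounded semantics rests on the same idea. Admissible and preferred semantics need a different argument, because cycles of auxiliary arguments can guess and verify non-monotone computations.

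Our contributions are the following.

- We characterise the sequences of labelling sets that polynomial-size frameworks realize under projection, for admissible, complete, stable and preferred semantics (Theorems 5 and 6). The characterisations coincide for AFs, SETAFs and SFADFs.
- We translate every SFADF, in polynomial time, into a single AF that reproduces these four semantics and grounded semantics under projection (Theorem 8). The correspondence is many-to-one.
- We prove exponential lower bounds for translations into SETAFs that preserve admissible labellings and keep the number of preferred labellings subexponential, and for those that preserve the poset of complete labellings. A third bound concerns translations that remain correct when arguments are blocked by an undecided attacker, under grounded or complete semantics or one-to-one under preferred semantics (Theorem 12).

Three longer proofs are given in full in the appendix.

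## 2 Background

All frameworks are finite. An *interpretation*, or *labelling*, of a set $S$ is a map $v:S\to\{\mathbf t,\mathbf f,\mathbf u\}$. We identify $\mathbf t,\mathbf f,\mathbf u$ with the labels in, out, undec. The information order $\le$ is generated by $\mathbf u<\mathbf t$ and $\mathbf u<\mathbf f$ and is extended pointwise. Its least element is $v_{\mathbf u}$. We write $v^+$ and $v^-$ for the results of replacing $\mathbf u$ by $\mathbf t$ and by $\mathbf f$, respectively.

**Definition 1.** A *SETAF* is a pair $F=(A,R)$ with $R\subseteq(2^A\setminus\{\emptyset\})\times A$. It is an *AF* if all attacking sets are singletons. Its size is $\|F\|=|A|+\sum_{(B,a)\in R}|B|$. Its operator $\Gamma_F$ assigns to $a$, given a labelling $\lambda$,

- $\mathbf t$ if every $B$ with $(B,a)\in R$ has a member labelled $\mathbf f$;
- $\mathbf f$ if some $B$ with $(B,a)\in R$ has all members labelled $\mathbf t$;
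- $\mathbf u$ otherwise.

**Definition 2.** An *ADF* $D$ on $S$ has a propositional formula $\varphi_s$ over $S$ for each $s\in S$. Its size $\|D\|$ is $|S|$ plus the total length of these formulas. The value $\Gamma_D(v)(s)$ is $\mathbf t$ (resp. $\mathbf f$) if $\varphi_s$ is true (resp. false) under all two-valued $v'\ge v$, and $\mathbf u$ otherwise. The ADF is *support-free* if every $\varphi_s$ defines an antitone Boolean function.

In an SFADF we therefore have

$$\Gamma_D(v)(s)=\mathbf t\iff v^+\models\varphi_s,\qquad \Gamma_D(v)(s)=\mathbf f\iff v^-\not\models\varphi_s.\tag{1}$$

**Definition 3.** For a framework with operator $\Gamma$, an interpretation $v$ is *admissible* if $v\le\Gamma(v)$ and *complete* if $v=\Gamma(v)$. It is *grounded* if it is the least complete one, *preferred* if it is maximal admissible, and *stable* if it is complete and two-valued. We write $\mathit{adm},\mathit{com},\mathit{grd},\mathit{prf},\mathit{stb}$ for these five semantics.

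By [11, Proposition 1 and Theorem 2], these are the usual semantics of SETAFs and SFADFs. Moreover, a SETAF has the same semantics as the SFADF with $\varphi_a=\bigwedge_{(B,a)\in R}\bigvee_{b\in B}\neg b$, whose size is linear in $\|F\|$.

All our operators are $\le$-monotone. Hence, with $n$ arguments, $\Gamma^n(v)$ is the least complete interpretation above an admissible $v$. In particular, the preferred interpretations are the maximal complete ones.

**Definition 4.** Let $D$ be a framework on $S$, and let $F$ be a framework whose arguments include $S$. Then $F$ *simulates* $D$ under $\sigma$ if $\lambda\mapsto\lambda|_S$ maps $\sigma(F)$ onto $\sigma(D)$. The simulation is *faithful* if this map is a bijection. We call $F$ *order-faithful* for $D$ if the map is an isomorphism between the posets $\mathit{com}(F)$ and $\mathit{com}(D)$.

**Example 1.** The condition $\varphi_z=\neg\bigwedge_{i\le n}(a_i\lor b_i)$ has $2^n$ minimal attacking sets. With auxiliary arguments, linear size suffices: let $a_i$ and $b_i$ each attack $c_i$, let each $c_i$ attack $d$, and let $d$ attack $z$.

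The *code* of $v$ has two bits for each argument $s$. The bit $\alpha_s$ says that $v(s)=\mathbf t$, and $\beta_s$ says that $v(s)=\mathbf f$. Circuits that test properties of interpretations receive codes and are understood to reject all other strings. By (1), the operator of an SFADF $D$ is computed by a Boolean circuit of size $O(\|D\|)$.

A *monotone circuit* has binary $\land$- and $\lor$-gates and constants. For a monotone function $h$, the least number of gates in such a circuit is denoted by $\mathrm{mc}(h)$.

## 3 Embedding Kleene Networks in AFs

We describe all our AFs through an intermediate formalism.

**Definition 5.** A *Kleene network* $K$ on $A$ has, for each $a\in A$, a Boolean circuit $\kappa_a$ with inputs from $A$. Its operator is $\Gamma_K(\lambda)(a)=\lambda(\kappa_a)$, where the circuit is evaluated gate by gate in strong Kleene logic. That is, $\land$ and $\lor$ are minimum and maximum in the order $\mathbf f,\mathbf u,\mathbf t$, and $\neg\mathbf u=\mathbf u$. The size $\|K\|$ is $|A|$ plus the total circuit size. Semantics are as in Definition 3.

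**Lemma 1.** *From a Kleene network $K$ on $A$ one can construct in polynomial time an AF $F$ of size $O(\|K\|)$ with the following properties.*

1. *There is a monotone map $\mu\mapsto\hat\mu$ with $\hat\mu|_A=\mu$ that sends $\mathit{adm}(K)$ into $\mathit{adm}(F)$. If $\lambda\in\mathit{adm}(F)$ and $\mu=\lambda|_A$, then $\mu\in\mathit{adm}(K)$ and $\lambda\le\hat\mu$.*
2. *$F$ is order-faithful for $K$. It simulates $K$ under all five semantics, and faithfully under $\mathit{com},\mathit{grd},\mathit{prf},\mathit{stb}$.*

*Proof.* Rewrite each $\kappa_a$ with NOR gates, using $\top=\mathrm{NOR}()$, $\neg p=\mathrm{NOR}(p)$ and De Morgan's laws. This preserves Kleene values. Adding a double negation if necessary, we may assume that the output is a gate. Identify this gate with $a$, and make every other gate a fresh argument. Let each gate be attacked by its inputs. Then $\Gamma_F$ applies NOR at every gate.

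Let $\hat\mu$ extend $\mu$ by giving each fresh argument its Kleene value under $\mu$. This map is monotone. Moreover, $\Gamma_F(\hat\mu)$ agrees with $\hat\mu$ outside $A$ and with $\Gamma_K(\mu)$ on $A$. So $\hat\mu$ is admissible, complete or two-valued exactly when $\mu$ is.

If $\lambda$ is admissible and $\mu=\lambda|_A$, induction along each circuit gives $\lambda\le\hat\mu$. Hence $\mu\le\Gamma_F(\lambda)|_A\le\Gamma_K(\mu)$. If $\lambda$ is complete, the same induction gives $\lambda=\hat\mu$. Both claims follow. ∎

We say that $\lambda$ is *admissible at* $a$ if $\lambda(a)\le\lambda(\kappa_a)$, and *complete at* $a$ if equality holds. The next gadget makes a guess that is either absent, or total and verified.

**Definition 6.** A *block* consists of a *flag* $e$ and *variables* $y_1,\dots,y_m$, all of them fresh arguments. Its *check* is a circuit $C$, which may read any arguments of the network. Writing $[e]\psi$ for $\neg e\lor(e\land\psi)$, we set

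$$\kappa_{y_i}=[e]\,y_i,\qquad \kappa_e=[e]\Big(C\land\bigwedge_i(y_i\lor\neg y_i)\Big).$$

**Lemma 2.** *A labelling $\lambda$ is admissible at all arguments of a block iff the block is*

- *idle: $e$ and all $y_i$ are labelled $\mathbf u$; or*
- *active: $\lambda(e)=\mathbf t$, no $y_i$ is labelled $\mathbf u$, and $\lambda(C)=\mathbf t$.*

*In both cases $\lambda$ is complete at these arguments.*

*Proof.* The value of $[e]\psi$ is $\mathbf t$, $\mathbf u$ or $\lambda(\psi)$ according as $\lambda(e)$ is $\mathbf f$, $\mathbf u$ or $\mathbf t$. Thus $\lambda(e)=\mathbf f$ is not admissible at $e$, and the other two values give the two cases. ∎

Block variables will hold codes of interpretations of a set $S$. Two circuits connect these codes to the arguments in $S$. The first is

$$\mathrm{Ge}(v)=\bigwedge_{s\in S}(\neg\alpha_s\lor s)\land(\neg\beta_s\lor\neg s).$$

When the bits hold the code of $v$, it evaluates to $\mathbf t$ iff $\lambda|_S\ge v$. The second reads bits $\alpha^j_s,\beta^j_s$ for several interpretations $v_0,\dots,v_m$:

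$$\mathrm{Sel}_s(v_0,\dots,v_m)=\alpha^0_s\lor\Big(\neg\beta^0_s\land\big(\cdots(\alpha^m_s\lor(\neg\beta^m_s\land\neg s))\cdots\big)\Big).$$

**Lemma 3.** *Let $-1\le r\le m$ and put $v_{-1}=v_{\mathbf u}$. Suppose that under $\lambda$ the bits with index at most $r$ code a chain $v_0\le\dots\le v_r$, and all later bits are $\mathbf u$. Then $\lambda(s)\le\lambda(\mathrm{Sel}_s)$ iff $\lambda(s)\le v_r(s)$, and likewise with equality on both sides. If $v_r(s)\neq\mathbf u$, then $\lambda(\mathrm{Sel}_s)=v_r(s)$.*

*Proof.* A layer $\alpha\lor(\neg\beta\land\psi)$ has the value of $\psi$ when $\alpha=\beta=\mathbf f$. It has the coded value when exactly one bit is $\mathbf t$ and the other is $\mathbf f$, and it has value $\mathbf u$ when both bits are $\mathbf u$. So $\mathrm{Sel}_s$ evaluates to $v_r(s)$ if this is not $\mathbf u$. Otherwise it evaluates to $\mathbf u$ or to $\neg\lambda(s)$. In either of these cases the inequality holds only for $\lambda(s)=\mathbf u$, and then it is an equality. ∎

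## 4 Compact 3-valued Signatures

We consider sequences $\mathbb L=(L_n)_{n\ge1}$, where $L_n$ is a set of interpretations of an $n$-element set $S_n$.

**Definition 7.** The *compact signature* of a formalism under $\sigma$ consists of the sequences $\mathbb L$ for which the formalism has frameworks $F_n$ of size polynomial in $n$ with $\{\lambda|_{S_n}:\lambda\in\sigma(F_n)\}=L_n$.

As usual, $\mathbb L\in\mathrm{NP}/\mathrm{poly}$ means that there are polynomial-size circuits $C_n$ with $v\in L_n$ iff $\exists y\,C_n(v,y)$. For $\Sigma_2^P/\mathrm{poly}$ the condition is $\exists y\forall z\,C_n(v,y,z)$. We write ${\downarrow}L=\{v:v\le v'\text{ for some }v'\in L\}$ and ${\downarrow}\mathbb L=({\downarrow}L_n)_n$.

**Lemma 4.** *For every circuit $C(v,y)$, where $v$ ranges over interpretations of $S$, there is a Kleene network of size $O(|C|+|S|)$ whose admissible labellings are the all-$\mathbf u$ labelling and one labelling $\lambda_{v,y}$ for each pair accepted by $C$. All of them are complete. The $\lambda_{v,y}$ are pairwise incomparable, $\lambda_{v,y}|_S=v$, and $\lambda_{v,y}$ is two-valued iff $v$ is.*

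*Proof.* Use one block with variables for $v$ and $y$ and with check $C(v,y)\land\mathrm{Ge}(v)$. Put $\kappa_s=\mathrm{Sel}_s(v)$. If the block is idle, Lemma 3 forces $\lambda|_S=v_{\mathbf u}$. If it is active, the check requires $\lambda|_S\ge v$ and Lemma 3 requires $\lambda|_S\le v$. The resulting labellings are complete by Lemmas 2 and 3. Different accepted pairs give opposite values to some block variable. ∎

**Theorem 5.** *For each of AFs, SETAFs and SFADFs, a sequence $\mathbb L$ is in the compact signature under*

1. *$\mathit{adm}$ iff $\mathbb L\in\mathrm{NP}/\mathrm{poly}$ and every $L_n$ contains $v_{\mathbf u}$;*
2. *$\mathit{com}$ iff $\mathbb L\in\mathrm{NP}/\mathrm{poly}$ and every $L_n$ has a least element;*
3. *$\mathit{stb}$ iff $\mathbb L\in\mathrm{NP}/\mathrm{poly}$ and all members of every $L_n$ are two-valued.*

*Proof.* It suffices to show necessity for SFADFs and sufficiency for AFs.

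By (1), admissibility, completeness and stability in an SFADF are decided by circuits of linear size. Guessing the labels of the auxiliary arguments gives membership in $\mathrm{NP}/\mathrm{poly}$. The side conditions hold because $v_{\mathbf u}$ is admissible, the grounded interpretation is the least complete one, and stable interpretations are two-valued.

Conversely, for (1) and (3) apply Lemmas 4 and 1 to $C_n$. For (2), let $g$ be the least element of $L_n$ and let $S'=g^{-1}(\mathbf u)$. Apply Lemma 4 on $S'$ to the circuit that extends its input by $g$ outside $S'$, rejects if the result is $g$, and otherwise runs $C_n$. Give each $s\in S_n\setminus S'$ the constant circuit $g(s)$. The complete labellings of this network restrict to $g$ and to the other members of $L_n$. Now apply Lemma 1. ∎

For preferred semantics one might expect the answer $\Sigma_2^P/\mathrm{poly}$. There is, however, a second constraint: a candidate can be refuted only by a labelling that extends it. The next theorem shows that this is the only further obstacle.

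**Theorem 6.** *For each of AFs, SETAFs and SFADFs, a sequence $\mathbb L$ is in the compact signature under $\mathit{prf}$ iff*

1. *every $L_n$ is non-empty;*
2. *$\mathbb L\in\Sigma_2^P/\mathrm{poly}$; and*
3. *${\downarrow}\mathbb L\in\mathrm{NP}/\mathrm{poly}$.*

*Proof.* We begin with necessity for SFADFs. Preferred interpretations always exist. We have $v\in L_n$ iff some admissible $\lambda$ restricts to $v$ and no $\lambda'>\lambda$ is admissible, which gives (2). Every admissible interpretation lies below a preferred one. Hence $v\in{\downarrow}L_n$ iff $v\le\lambda|_{S_n}$ for some admissible $\lambda$, which gives (3).

For sufficiency, fix $n$, write $L=L_n$ and $S=S_n$, and choose circuits with

$$v\in L\iff\exists y\forall z\,C(v,y,z),\qquad v\in{\downarrow}L\iff\exists w\,C'(v,w).$$

Use blocks $0,\dots,n$. Block $j$ has flag $e_j$ and variables for $v_j,w_j,y_j,z_j$. The check of block $0$ is $C'(v_0,w_0)$. For $j\ge1$ the check is

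$$e_{j-1}\ \land\ C'(v_j,w_j)\ \land\ (v_{j-1}<v_j)\ \land\ \neg C(v_{j-1},y_{j-1},z_j).$$

So a block must refute the previous certificate and propose a larger candidate. Put $\kappa_s=\mathrm{Sel}_s(v_0,\dots,v_n)$ for $s\in S$.

By Lemmas 2 and 3, an admissible labelling consists of two things. The first is a *run*: values that pass the checks in blocks $0,\dots,r$, for some $r\ge-1$, with all later blocks idle. The second is an arbitrary labelling of $S$ below $v_r$. The labelling is preferred iff the run cannot be prolonged and $S$ is labelled by $v_r$ itself. By (1), the empty run can be prolonged.

Suppose a non-empty run ends with $v_r\notin L$. Since $v_r\in{\downarrow}L$, there is $v'\in L$ with $v'>v_r$. As $v_r$ decides at least $r$ arguments and is not two-valued, we have $r<n$. Since $v_r\notin L$, some $z$ falsifies $C(v_r,y_r,z)$. Thus the run can be prolonged using $v'$ and $z$. It follows that every preferred labelling restricts to a member of $L$.

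Conversely, let $v\in L$, and choose $y$ with $\forall z\,C(v,y,z)$. Activate only block $0$, with $v_0=v$, $y_0=y$ and a suitable $w_0$. This run cannot be prolonged, so $v$ is the restriction of a preferred labelling.

Lemma 1 turns the network into an AF of size $O(n(|C|+|C'|+n))$. ∎

Signatures are used to decide which change operators a formalism supports. The preferred signature in [11] is closed under taking non-empty subsets. With a size bound, it matters which subset is taken.

**Corollary 7.** *Let $\mathbb L$ be in the compact signature under $\mathit{prf}$. If $(Q_n)_n\in\mathrm{NP}/\mathrm{poly}$ and each $Q_n$ is upward closed and meets $L_n$, then $(L_n\cap Q_n)_n$ is in that signature too. Unless the polynomial hierarchy collapses, this fails when $Q_n$ instead requires one given argument to be undecided.*

*Proof.* The intersection is in $\Sigma_2^P/\mathrm{poly}$. Upward closure gives ${\downarrow}(L_n\cap Q_n)={\downarrow}(({\downarrow}L_n)\cap Q_n)$, which is in $\mathrm{NP}/\mathrm{poly}$. So Theorem 6 applies.

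For the second claim, let the two-valued interpretations of $n-1$ arguments encode formulas $\psi$, with the all-$\mathbf f$ one encoding $\bot$. Let $L_n$ contain $(\psi,\mathbf t)$ for satisfiable $\psi$ and $(\psi,\mathbf u)$ for unsatisfiable $\psi$. This sequence satisfies the conditions of Theorem 6. If its members ending in $\mathbf u$ did so too, condition (3) would put unsatisfiability in $\mathrm{NP}/\mathrm{poly}$. By [24], $\mathrm{coNP}\subseteq\mathrm{NP}/\mathrm{poly}$ collapses the hierarchy. ∎

## 5 On the Relative Succinctness of SETAFs and Support-Free ADFs

By the previous section, SFADFs have no superpolynomial advantage under projection for any one of the four semantics treated there. In fact, one AF can serve for all five semantics together.

**Theorem 8.** *From an SFADF $D$ one can construct in polynomial time*

1. *a single AF that simulates $D$ under $\mathit{adm},\mathit{com},\mathit{grd},\mathit{prf}$ and $\mathit{stb}$;*
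2. *for each $\sigma\in\{\mathit{com},\mathit{stb}\}$, an AF of size $O(\|D\|)$ that faithfully simulates $D$ under $\sigma$.*

*Proof.* The first part is proved in the appendix. For the second, use the constructions of Theorem 5. By (1), membership in $\sigma(D)$ is decided by a circuit of linear size that needs no witness $y$, and the grounded interpretation is computable in polynomial time. Lemmas 4 and 1 then give exactly one labelling for each member of $\sigma(D)$. ∎

We now ask more of a translation. One natural demand is that it remain correct when an unresolved objection is raised against some of the original arguments.

**Definition 8.** Let $D$ be an ADF on $S$, let $F$ be a SETAF whose arguments include $S$, and let $B\subseteq S$. We *block* $B$ by adding a fresh self-attacking argument $c$ that attacks each member of $B$. In $D$ this means setting $\varphi_c=\neg c$ and replacing $\varphi_s$ by $\varphi_s\land\neg c$ for $s\in B$. The results are denoted by $D\langle B\rangle$ and $F\langle B\rangle$. We say that $F$ simulates $D$ *robustly* (and faithfully) under $\sigma$ if $F\langle B\rangle$ simulates $D\langle B\rangle$ (faithfully) under $\sigma$ for every $B\subseteq S$.

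In both formalisms, the admissible labellings after blocking are the former admissible labellings that give no member of $B$ the value $\mathbf t$, extended by $c\mapsto\mathbf u$.

Small monotone circuits suffice for all the properties we have defined.

**Proposition 9.** *For every SFADF $D$ on $S$ there is an order-faithful AF of size $O(|S|+\sum_s\mathrm{mc}(\neg\varphi_s))$ that simulates $D$, also robustly, under all five semantics, and faithfully under $\mathit{com},\mathit{grd},\mathit{prf},\mathit{stb}$.*

*Proof.* By induction on its gates, a monotone circuit has Kleene value $\mathbf t$ under $v$ iff it is true under $v^-$, and value $\mathbf f$ iff it is false under $v^+$. Let $\kappa_s$ be the negation of a smallest monotone circuit for $\neg\varphi_s$. By (1), this network has the operator $\Gamma_D$. Apply Lemma 1.

Blocking $B$ in the resulting AF adds $c=\mathrm{NOR}(c)$ and makes $c$ an extra input of the output gate of each $s\in B$. The corresponding network has the operator $\Gamma_{D\langle B\rangle}$, so Lemma 1 applies again. ∎

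We next prove that monotone circuits are also necessary. Let $h$ be a non-constant monotone Boolean function on the subsets of a finite set $P$, given by a formula $H$ over variables $x_p$, $p\in P$. Define the acyclic SFADF $D_h$ by

$$\varphi_{x_p}=\top\quad(p\in P),\qquad\varphi_z=\neg H,\qquad\varphi_o=\neg z.$$

It has exactly one complete interpretation. Let $D_h^\circ$ be the variant with additional arguments $\bar x_p$ and with $\varphi_{x_p}=\neg\bar x_p$ and $\varphi_{\bar x_p}=\neg x_p$. All conditions are satisfiable, so both frameworks can be rewritten as SETAFs on the same arguments [23, 11]. In both, (1) gives

$$\Gamma(v)(z)=\mathbf f\iff h(\{p:v(x_p)=\mathbf t\})=1.\tag{2}$$

**Theorem 10.** *Let $F$ be a SETAF. The following bounds hold with absolute constants.*

*(a) If $F$ simulates $D_h$ under $\mathit{adm}$, then $\mathrm{mc}(h)=O(|\mathit{prf}(F)|\cdot\|F\|^2)$.*

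*(b) If $F$ simulates $D_h$ robustly under $\mathit{grd}$ or $\mathit{com}$, or robustly and faithfully under $\mathit{prf}$, then $\mathrm{mc}(h)=O(\|F\|^2)$.*

*(c) If $F$ is order-faithful for $D_h^\circ$, then $\mathrm{mc}(h)=O(\|F\|^2)$.*

*Proof.* Let $F=(A,R)$. On codes, $\Gamma_F$ is computed by the monotone circuit

$$\alpha'_a=\bigwedge_{(B,a)\in R}\ \bigvee_{b\in B}\beta_b,\qquad\beta'_a=\bigvee_{(B,a)\in R}\ \bigwedge_{b\in B}\alpha_b\tag{3}$$

of size $O(\|F\|)$. Below, the input of a circuit is a set $X\subseteq P$, given by its membership bits. Say that a labelling *respects* $X$ if it gives the value $\mathbf t$ to no $x_p$ with $p\notin X$.

*Claim.* For each fixed labelling $\Lambda$ of $F$, there is a greatest admissible labelling $I_\Lambda(X)\le\Lambda$ that respects $X$. Its code is computed from $X$ by a monotone circuit of size $O(\|F\|^2)$.

To prove the claim, obtain $\lambda_0$ from $\Lambda$ by changing $\mathbf t$ to $\mathbf u$ at each $x_p$ with $p\notin X$. Every bit of its code is a constant or an input bit. Let $\lambda_{i+1}$ be the meet of $\lambda_i$ and $\Gamma_F(\lambda_i)$, which on codes is their bitwise conjunction. The sequence decreases, so it is constant from step $|A|$ on, and its limit is admissible. If $\mu\le\lambda_i$ is admissible, then $\mu\le\Gamma_F(\mu)\le\Gamma_F(\lambda_i)$, and hence $\mu\le\lambda_{i+1}$. So the limit lies above every admissible $\mu\le\lambda_0$. The circuit consists of $|A|$ copies of (3) and the conjunctions.

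(a) By (2), $h(X)=1$ iff $D_h$ has an admissible interpretation that respects $X$ and maps $o$ to $\mathbf t$. By simulation, the same holds with $F$ in place of $D_h$. Every admissible labelling lies below a preferred one. Therefore

$$h(X)=1\iff I_\Lambda(X)(o)=\mathbf t\ \text{ for some }\Lambda\in\mathit{prf}(F).$$

The disjunction of the circuits from the claim computes $h$.

(b) Put $B_X=\{x_p:p\notin X\}$. The framework $D_h\langle B_X\rangle$ has exactly one complete interpretation, and by (2) it maps $o$ to $\mathbf t$ iff $h(X)=1$.

Under the hypothesis for $\mathit{grd}$ or $\mathit{com}$, the grounded labelling of $F\langle B_X\rangle$ restricts to this interpretation. That labelling is computed on $A$ by $|A|$ iterations of (3) from the zero code, with $\alpha'_{x_p}$ conjoined with the input bit for $p$ in every iteration. This is a monotone circuit of size $O(\|F\|^2)$.

Under the hypothesis for $\mathit{prf}$, each $F\langle B_X\rangle$ has exactly one preferred labelling, which is then its greatest admissible labelling. The case $X=P$ shows that $F$ has a greatest admissible labelling $\Lambda$. For arbitrary $X$, the preferred labelling of $F\langle B_X\rangle$ therefore equals $I_\Lambda(X)$ on $A$. The claim gives the circuit.

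(c) Let $v_X$ be the complete interpretation of $D_h^\circ$ that maps $(x_p,\bar x_p)$ to $(\mathbf t,\mathbf f)$ for $p\in X$ and to $(\mathbf u,\mathbf u)$ otherwise. It is the least complete interpretation above all $v_{\{p\}}$ with $p\in X$, and $v_X(o)=\mathbf t$ iff $h(X)=1$.

Let $\Lambda_X\in\mathit{com}(F)$ correspond to $v_X$. By order-faithfulness, $\Lambda_X$ is the least complete labelling above all $\Lambda_{\{p\}}$ with $p\in X$. These labellings thus have a pointwise join $\mu_X$. It is admissible, because $\Lambda_{\{p\}}=\Gamma_F(\Lambda_{\{p\}})\le\Gamma_F(\mu_X)$ for each $p\in X$. Hence $\Lambda_X=\Gamma_F^{|A|}(\mu_X)$. Each bit of the code of $\mu_X$ is a disjunction of at most $|P|\le|A|$ input bits. So (3) gives a monotone circuit of size $O(\|F\|^2)$. ∎

Together with Proposition 9, this determines the optimal size up to a polynomial. In cases (b) and (c), and in case (a) with a single preferred labelling, it lies between $\Omega(|P|+\sqrt{\mathrm{mc}(h)})$ and $O(|P|+\mathrm{mc}(h))$.

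It remains to choose $h$. The exponential gaps between monotone and general computation in [22, 7, 6] concern functions with small *circuits*, whereas an acceptance condition must be a small *formula*. We therefore prove the following bound in the appendix. We use it as a tool and claim no priority for it.

**Lemma 11.** *For every sufficiently large prime $q$ there is a non-constant monotone function $h_q$ of $q^2$ variables that has a formula of size $q^{O(1)}$ and satisfies $\mathrm{mc}(h_q)>2^{\lfloor q^{1/5}\rfloor}$.*

Our main separation follows.

**Theorem 12.** *For every sufficiently large prime $q$, the SFADFs $D=D_{h_q}$ and $D^\circ=D^\circ_{h_q}$ have size $q^{O(1)}$ and only satisfiable acceptance conditions. Moreover, $D$ is acyclic and has a single complete interpretation. For every SETAF $F$, with any number of auxiliary arguments, the following hold.*

*(a) If $F$ simulates $D$ under $\mathit{adm}$, then $\|F\|\ge2^{q^{1/6}}$ or $|\mathit{prf}(F)|\ge2^{q^{1/6}}$. If $F$ also simulates $D$ faithfully under $\mathit{com}$ or $\mathit{prf}$, then $\|F\|\ge2^{q^{1/6}}$.*

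*(b) If $F$ simulates $D$ robustly under $\mathit{grd}$ or $\mathit{com}$, or robustly and faithfully under $\mathit{prf}$, then $\|F\|\ge2^{q^{1/6}}$.*

*(c) If $F$ is order-faithful for $D^\circ$, then $\|F\|\ge2^{q^{1/6}}$.*

*Proof.* In (a), faithfulness under $\mathit{com}$ or $\mathit{prf}$ implies $|\mathit{prf}(F)|=1$. If any of the claims failed, Theorem 10 would therefore give $\mathrm{mc}(h_q)=O(2^{3q^{1/6}})$. For large $q$ this contradicts Lemma 11. ∎

By Theorem 8, the alternative of many preferred labellings cannot be removed from (a), and a mere bijection does not suffice in (c). Nor can faithfulness be removed from the preferred case of (b), as the next result shows. It replaces each acceptance condition by its own gadget, and is proved in the appendix.

**Proposition 13.** *For every SFADF $D$ there is an AF of size $O(\|D\|)$ that robustly simulates $D$ under $\mathit{adm}$ and $\mathit{prf}$.*

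## 6 Discussion

We have determined which labelling sets AFs, SETAFs and SFADFs of polynomial size can realize under projection. By this measure the three formalisms agree. They come apart when admissible labellings and the number of preferred labellings must both be kept, or when the order of complete labellings must be kept. The distinction drawn in [11] between a syntactic and a semantic notion of attack, which hardly affects expressiveness, then has an exponential cost.

For reasoning systems, Theorem 8 means that credulous and skeptical queries about an SFADF, under all five semantics, can be passed to one AF of polynomial size. By Theorem 12, a solver that enumerates the preferred labellings of such an AF may meet exponentially many copies of a single answer, whatever translation is chosen. Proposition 9 avoids this for conditions with small monotone circuits.

We leave open whether polynomial-size faithful simulations exist for preferred semantics alone, without robustness. If $\mathrm{NP}\subseteq\mathrm P/\mathrm{poly}$, then $\mathit{prf}(D)$ is decided by a polynomial-size circuit, and Lemmas 4 and 1 give such a simulation. A negative answer would therefore imply $\mathrm{NP}\not\subseteq\mathrm P/\mathrm{poly}$.

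## A Full Proofs

### Proof of Theorem 8, first part

Let $D$ have argument set $S$, with $n=|S|\ge1$. We build a Kleene network with levels $0,\dots,n+1$. Level $j$ holds codes of interpretations $u_{j,0},\dots,u_{j,n}$, and we write $v_j=u_{j,n}$.

Level $0$ consists of the constants $u_{0,i}=\Gamma_D^i(v_{\mathbf u})$, so $v_0$ is grounded. Each level $j\ge1$ is a block. Its check is the conjunction of the following conditions:

- $u_{j,0}$ is admissible in $D$, and $u_{j,i+1}=\Gamma_D(u_{j,i})$ for $i<n$;
- if $j\ge2$, the flag of block $j-1$ is true, and either $v_{j-1}<u_{j,0}$, or $v_{j-1}=u_{j,0}$ is two-valued;
- $\mathrm{Ge}(u_{j,0})$.

A *run* of length $r\ge0$ is a choice of values for blocks $1,\dots,r$ that satisfies the first two conditions, with all later blocks idle. In a run, $v_0\le\dots\le v_r$ are complete in $D$.

With $\alpha_s^{j,i},\beta_s^{j,i}$ denoting the bits for $u_{j,i}$, define

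$$E_s=\bigvee_{j\le n+1,\ i<n}(\alpha_s^{j,i+1}\lor\beta_s^{j,i+1})\land\mathrm{Ge}(u_{j,i}),$$

$$\kappa_s=\big(E_s\land\mathrm{Sel}_s(v_0,\dots,v_{n+1})\big)\lor(\neg E_s\land\neg s).$$

Consider a run of length $r$ together with a labelling $v$ of $S$. Then $E_s$ evaluates to $\mathbf t$ iff there are $j\le r$ and $i<n$ with $u_{j,i}\le v$ and $u_{j,i+1}(s)\ne\mathbf u$. In that case we call $s$ *enabled*. By Lemma 3, $\kappa_s$ then evaluates to $v_r(s)=u_{j,i+1}(s)$.

If $E_s$ evaluates to $\mathbf f$, then $\kappa_s$ has the value of $\neg s$. If $E_s$ evaluates to $\mathbf u$, then $\kappa_s$ is never $\mathbf t$, and it is $\mathbf f$ only when $v(s)=\mathbf t$. So at an argument that is not enabled, the labelling is admissible iff $v(s)=\mathbf u$, and it is then complete there.

*Admissible labellings.* By Lemma 2, an admissible labelling contains a run. Each $s$ with $v(s)\neq\mathbf u$ is enabled, so $v(s)=\Gamma_D(u_{j,i})(s)\le\Gamma_D(v)(s)$ for suitable $j,i$. Thus $v\in\mathit{adm}(D)$. Conversely, let $v\in\mathit{adm}(D)$. Take the run of length one with $u_{1,0}=v$, and label $S$ by $v$. Every decided argument is enabled through $(j,i)=(1,0)$, so this labelling is admissible.

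*Complete and grounded labellings.* In a complete labelling we have $u_{r,0}\le v\le v_r$. If $u_{r,i}\le v$, then every argument decided by $u_{r,i+1}$ is enabled, and so $u_{r,i+1}\le v$. By induction, $v=v_r$. Conversely, for any run, the choice $v=v_r$ satisfies the conditions $\mathrm{Ge}(u_{j,0})$ for $j\le r$ and enables exactly the decided arguments. It therefore gives a complete labelling.

So the complete labellings correspond to the runs, ordered by prolongation. They restrict onto $\mathit{com}(D)$, because each complete $v$ can serve as $u_{1,0}$. The least one is the empty run, which restricts to $v_0$.

*Preferred labellings.* The sequence $v_1,v_2,\dots$ increases strictly until it is two-valued. Hence a run of length $n+1$ ends in a stable, and thus preferred, interpretation. A shorter run whose last interpretation $v_r$ is not preferred can be prolonged by an admissible interpretation above $v_r$. So maximal runs end in $\mathit{prf}(D)$. Conversely, if $v$ is preferred, every maximal run with $u_{1,0}=v$ ends in $v$.

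*Stable labellings.* A complete labelling is two-valued iff its run has length $n+1$. Such runs end in stable interpretations, and each stable interpretation is the end of a constant run of this length.

By (1), the network can be constructed in polynomial time. Lemma 1 gives the AF. ∎

### Proof of Lemma 11

The function is a dual of Andreev's polynomial function [1]. The lower bound uses Razborov's approximation method [18] in the form developed in [8, 7]. The use of sunflowers under bounded independence is taken from [6]; see also [19]. We derive the required estimate by a direct moment calculation.

Set

$$w=\lfloor q^{1/5}\rfloor,\quad\tau=6w\lceil\log_2q\rceil,\quad m=4\tau w,\quad r=192m,\quad k=m+2w.$$

Then $r(k+1)=O(q^{4/5}\log^2q)$, so $r(k+1)/q\le1/4$ for large $q$.

Let $P=\mathbb F_q\times\mathbb F_q$. Define $h_q(X)=1$ iff $X$ is *not* contained in the graph of a polynomial of degree less than $k$. This function is monotone and non-constant. The *column* of a point is its first coordinate. A *term* is a set of points in distinct columns.

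**Step 1: a small formula.** If $X$ is not a term, then $h_q(X)=1$, and a formula of size $O(q^3)$ detects this. Otherwise write $X=\{(a,y_a):a\in J\}$ and put

$$M_j=\sum_{a\in J}y_a\,a^j\prod_{b\in J\setminus\{a\}}(a-b)^{-1}.$$

We claim that $h_q(X)=1$ iff $M_j\ne0$ for some $0\le j<|J|-k$.

Let $f(\xi)$ be the interpolating polynomial of degree less than $|J|$. Whenever $\xi^jf$ has degree less than $|J|$, Lagrange's formula shows that $M_j$ is its coefficient of $\xi^{|J|-1}$. If $\deg f<k$, all the listed $M_j$ therefore vanish. If $\deg f\ge k$, then $j=|J|-1-\deg f$ is in the range, and $M_j$ is the leading coefficient of $f$. This proves the claim.

Three kinds of operation have fan-in-two circuits of depth $O(\log q)$:

- a disjunction of polynomially many bits;
- any function of $O(\log q)$ bits, by its truth table;
- the sum of $q$ integers of $O(\log q)$ bits each, by carry-save addition.

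The test above needs a constant number of layers of these operations. Membership in $J$ and the digits of $y_a$ are disjunctions of inputs. The number $|J|$ is a sum. For each $a$, the product over $b$ is obtained by adding the fixed discrete logarithms of $a-b$ for $b\in J\setminus\{a\}$ and consulting a table. Each summand of $M_j$ then comes from a table. A further sum and table decide whether $j<|J|-k$ and $M_j\ne0$, and a disjunction over $j$ finishes the test. Unfolding this circuit gives a formula of size $q^{O(1)}$.

**Step 2: a sunflower estimate.** Let $G$ be the graph of a uniformly random polynomial of degree less than $k$. Its values in any $k$ columns are independent and uniform.

*Claim.* Let $\mathcal T$ be a family of more than $(rq)^\ell$ terms of size $\ell$, where $1\le\ell\le2w$. Then there is a term $K$ such that $\mathcal T_K=\{T\in\mathcal T:K\subseteq T\}$ has at least two members and

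$$\Pr[K\subseteq G\text{ and no member of }\mathcal T_K\text{ is contained in }G]\le2^{-\tau}.$$

Choose $K$ inclusion-maximal with $|\mathcal T_K|>(rq)^{\ell-|K|}$; the empty set satisfies this inequality. Then $K$ is a term, $d=\ell-|K|\ge1$, and $|\mathcal T_K|\ge2$. Let $Q=T\setminus K$ for a uniformly random $T\in\mathcal T_K$. By maximality,

$$\Pr[V\subseteq Q]\le(rq)^{-|V|}\quad\text{for every }V\subseteq P.\tag{4}$$

Condition on $K\subseteq G$. The values of $G$ in any $m$ columns not used by $K$ are still independent and uniform. Put $W(Q)=q^d\,\mathbf 1[Q\subseteq G]$ and $Z=\mathbb E_QW(Q)$. It suffices to bound

$$\Pr[Z=0]\le\mathbb E_G(Z-1)^{2\tau}=\mathbb E_{Q_1,\dots,Q_{2\tau}}\ \mathbb E_G\prod_{j=1}^{2\tau}\big(W(Q_j)-1\big),\tag{5}$$

where the $Q_j$ are independent copies of $Q$. Together they use at most $2\tau d\le m$ columns.

Join two distinct indices if their sets share a column. If some index is isolated, its factor is independent of the others and has mean zero, so the inner expectation vanishes. Otherwise, 2-colour a spanning forest and choose $\tau$ indices from the larger colour class. This gives a set $I$ of $\tau$ indices, each with a neighbour outside $I$.

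For every set $J'$ of indices we have

$$\mathbb E_G\prod_{j\in J'}W(Q_j)\le q^{d|J'|-|\bigcup_{j\in J'}Q_j|}\le q^{\Delta},\qquad\text{where }\Delta=2\tau d-\Big|\bigcup_{j=1}^{2\tau}Q_j\Big|.$$

Expanding the product, the inner expectation in (5) is thus at most $4^\tau q^\Delta$. Hence (5) is at most

$$4^\tau\sum_{|I|=\tau}\mathbb E\big[q^\Delta\,\mathbf 1[\text{each }j\in I\text{ has a neighbour outside }I]\big].$$

Fix $I$, and reveal first the sets with indices outside $I$ and then the others. We have $q^\Delta=\prod_jq^{|Q_j\cap U_j|}$, where $U_j$ is the union of the sets revealed before $Q_j$. For fixed $U$ with $|U|\le m$,

$$q^{|Q\cap U|}\le1+\sum_{\emptyset\ne V\subseteq U}q^{|V|}\,\mathbf 1[V\subseteq Q].$$

By (4), the sum has expectation at most $(1+1/r)^m-1\le2m/r$. Also by (4), $Q$ shares a column with $U$ with probability at most $mq/(rq)=m/r$.

So, conditional on the earlier sets, an index outside $I$ contributes an expected factor of at most $2$. An index in $I$, whose set must share a column with $U_j$, contributes at most $3m/r$. There are at most $4^\tau$ choices of $I$. Thus (5) is at most $(96m/r)^\tau=2^{-\tau}$, which proves the claim.

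**Step 3: approximating a circuit.** Let $Y$ be a random term, obtained by choosing $k+1$ columns uniformly and giving them independent uniform values. Then $h_q(Y)=1$ with probability $1-1/q$, whereas $h_q(G)=0$ always. Each term $T$ satisfies $\Pr[T\subseteq Y]\le((k+1)/q^2)^{|T|}$.

A family of terms *accepts* $X$ if one of its members is contained in $X$. It is *thin* if it has at most $(rq)^\ell$ members of each size $\ell\ge1$. For a thin family, the probability that $Y$ contains a member of size $\ell$ is at most

$$\big(r(k+1)/q\big)^\ell\le4^{-\ell}.\tag{6}$$

Suppose that a monotone circuit with at most $2^w$ gates computes $h_q$. We assign to each node a thin family of terms of size at most $w$. The input $x_p$ receives $\{\{p\}\}$, and the constants $0$ and $1$ receive $\emptyset$ and $\{\emptyset\}$. At a gate we proceed in three steps.

1. For $\lor$, take the union of the two families. For $\land$, take all unions of one member from each family that are terms.
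2. While the family has more than $(rq)^\ell$ members of some size $\ell\geq1$, apply the claim to these members and replace $\mathcal T_K$ by $K$.
3. Delete all members of size greater than $w$.

The first step is exact on inputs that are terms, such as $G$ and $Y$.

The second step can only enlarge the set of accepted inputs. Each replacement reduces the number of members, so there are at most $(q^2+1)^{2w}\le q^{5w}$ replacements. The step therefore makes $G$ newly accepted with probability at most $q^{5w}2^{-\tau}\le q^{-w}$.

The third step can only shrink the set of accepted inputs. By (6), it makes $Y$ newly rejected with probability at most $\sum_{\ell>w}4^{-\ell}=4^{-w}/3$.

By induction over the circuit and a union bound, the output family accepts $G$ with probability at most $2^wq^{-w}<1$. Hence it does not contain the empty term, and by (6) it accepts $Y$ with probability at most $1/3$. The same induction shows that it accepts $Y$ with probability at least $1-1/q-2^w4^{-w}/3>1/3$. This is a contradiction. ∎

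### Proof of Proposition 13

For each $s\in S$, take a block with flag $e_s$ and with a variable $y_b$ for each argument $b$ occurring in $\varphi_s$. Different blocks have different variables. Let $\varphi_s(y)$ be $\varphi_s$ with each $b$ replaced by $y_b$. The check of the block is

$$\Big(\neg\varphi_s(y)\land\bigwedge_b(\neg y_b\lor b)\Big)\lor\Big(\varphi_s(y)\land\bigwedge_b(y_b\lor\neg b)\Big),$$

and we set $\kappa_s=[e_s]\,\varphi_s(y)$. The network has size $O(\|D\|)$.

Let $y$ be two-valued, and let $v$ label $S$. The first disjunct is $\mathbf t$ iff $y$ falsifies $\varphi_s$ and every $b$ true in $y$ is true in $v^-$. The second is $\mathbf t$ iff $y$ satisfies $\varphi_s$ and every $b$ false in $y$ is false in $v^+$. By antitonicity and (1), some $y$ passes the check iff $\Gamma_D(v)(s)\ne\mathbf u$, and every such $y$ has $\varphi_s(y)=\Gamma_D(v)(s)$. If the block is idle, $\kappa_s$ evaluates to $\mathbf u$. So by Lemma 2, admissible labellings of the network restrict to admissible interpretations of $D$.

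The network also has a lifting property: if $\mu$ is admissible and $\mu|_S\le v\in\mathit{adm}(D)$, then some admissible $\mu'\ge\mu$ restricts to $v$. To obtain $\mu'$, label $S$ by $v$ and keep all active blocks. Their checks remain true by monotonicity. Then activate the block of each remaining $s$ with $v(s)\ne\mathbf u$, which is possible by the previous paragraph.

By Lemma 1(1), both properties pass to the AF $F$ obtained from the network. They also hold for $F\langle B\rangle$ and $D\langle B\rangle$, since blocking only discards the labellings that map a member of $B$ to $\mathbf t$.

Lifting from the all-$\mathbf u$ labelling shows that restriction is onto under $\mathit{adm}$. Lifting also shows that a maximal admissible labelling has a maximal restriction. Finally, a preferred interpretation $v$ lifts to an admissible labelling, and every preferred labelling above that one restricts to $v$. ∎
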